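# The number of borderline projects in risk-averse portfolio decision analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic dominance divides project candidates into those contained in all efficient portfolios, those contained in none, and the borderline projects, whose selection depends on risk preferences. We determine the number of borderline projects when $m$ candidates are drawn independently from a regular density, the number $n$ of states is fixed, and a single budget constraint binds. For every dominance order $d\ge2$ there are two regimes. If the projects favoured by a risk-neutral decision maker have the same mean return in every state, the number is of order $\sqrt m$, and we derive its limit law. Otherwise it is of order $m$. For equally likely, exchangeable states, the rescaled second-order frontier converges to a parallelepiped, and the third-order frontier to a simplex inside it. If returns are a project-specific level plus i.i.d. Gaussian noise, the limit law depends only on $n$, $d$ and the share of projects funded. In that model, any fixed departure from equal state probabilities leads to the linear regime.

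*Keywords:* Portfolio decision analysis; Stochastic dominance; Random knapsack problems; Limit theorems

## 1. Introduction

An organization that cannot specify its utility function may still be able to settle most of its project decisions. A project found in every efficient portfolio can be funded, and one found in none can be rejected. Preferences need to be elicited only for the remaining *borderline* projects (Liesiö, Mild, & Salo, 2007). Their number therefore measures how much of the decision depends on risk attitude.

Liesiö, Kallio, and Argyris (2023) develop methods for generating the portfolios that are efficient under second- and third-order stochastic dominance (SSD, TSD). In their randomly generated instance with 50 projects and 8 states, 19 projects belong to all SSD-efficient portfolios and 14 to none, an outcome they find somewhat surprising. This raises two questions: (i) how many projects should one expect to be borderline, and (ii) how much does a higher order of dominance reduce this number?

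The closest earlier work concerns random knapsack problems with one linear objective. There the optimal solution departs from that of the linear relaxation only in items with small reduced costs (Balas & Zemel, 1980; Goldberg & Marchetti-Spaccamela, 1984), because the integrality gap is very small (Lueker, 1982; Dyer & Frieze, 1989; Borst, Dadush, & Mikulincer, 2023). Gomes da Silva, Clímaco, and Figueira (2008) and Mavrotas, Figueira, and Florios (2009) use this idea computationally with two objectives. Brunsch, Goyal, Rademacher, and Röglin (2014) bound the number of Pareto optima of random instances. These results do not count the items on which a whole stochastic dominance frontier disagrees, and we know of no earlier result that does.

This paper answers both questions asymptotically, for independent projects, one budget and a fixed number of states. We give a necessary and sufficient condition for the borderline projects to be a vanishing share of the candidates. When it holds, we find the limiting frontier and the limit law of their number. The results cover all efficient binary portfolios, including those that maximize no expected utility. The proofs adapt the rounding technique of Dyer and Frieze (1989) and the convexity argument of Pollard (1991).

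Section 2 introduces the model. Section 3 presents the limit theorems, and Section 4 applies them to Gaussian returns. Section 5 concludes. The main proofs are in Appendix A.

## 2. Portfolio selection with random projects

There are $n\ge2$ states with probabilities $p=(p_1,\dots,p_n)$, all positive. Project $j\in\{1,\dots,m\}$ has state-specific returns $r_j\in\mathbb R^n$ and cost $c_j>0$. The feasible portfolios are
$$\Lambda=\Big\{\lambda\in\{0,1\}^m \;\Big|\; \sum_j\lambda_jc_j\le\beta m\Big\},$$
and portfolio $\lambda$ has returns $r^\lambda=\sum_j\lambda_jr_j$. We write $e=(1,\dots,1)$ and $H=\{y\in\mathbb R^n\mid p\cdot y=0\}$.

Fix an integer $d\ge2$. For $x\in\mathbb R^n$ let
$$F^d_x(t)=\frac1{(d-1)!}\sum_ip_i(t-x_i)_+^{d-1},$$
and write $x\succeq^dx'$ if $F^d_x\le F^d_{x'}$ on $\mathbb R$. The set $\Lambda_E^d$ consists of the feasible portfolios that no feasible portfolio strictly dominates. Since $\Lambda$ is finite, each feasible portfolio is weakly dominated by one of them. We use three standard facts.

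- **(D1)** The relation $\succeq^d$ is closed and transitive, and it is preserved by common shifts and positive scalings. It is implied by the componentwise order and by dominance of lower order. Each set $\{x\mid x\succeq^dx'\}$ is convex.
- **(D2)** If $x\succeq^dx'$, then $p\cdot x\ge p\cdot x'$. If these means are equal, the variance of $x$ is at most that of $x'$. Both follow by letting $t\to\infty$, after passing to order three if $d=2$.
- **(D3)** $0\succeq^dy$ for every $y\in H$, by Jensen's inequality.

**Definition 1.** A project is *borderline* if it belongs to some but not all portfolios in $\Lambda^d_E$. The number of borderline projects is $B^d_m$.

The pairs $(r_j,c_j)$ are independent copies of a random pair $(r,c)$. We split a project's returns into the expectation $v=p\cdot r$ and the deviation $w=r-ve\in H$. The vector $a=(w,c)$ lies in the $n$-dimensional Euclidean space $V=H\times\mathbb R$. The following assumption holds throughout.

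**Assumption 1.**

1. There is $\nu>0$ with $\mathbb E[c\,\mathbf 1\{v>\nu c\}]=\beta$. We call $s=v-\nu c$ the project's *surplus*.
2. The pair $(s,a)$ has a density $f$ on $\mathbb R\times V$ with $f(s,a)\le Ke^{-(|s|+|a|)/K}$ for some $K$.
3. For almost every $a$, the function $f(\cdot,a)$ is continuous at $0$. Moreover, $f$ is bounded away from zero near some point $(0,a_0)$.

Part 1 says that the budget binds at the benefit-to-cost threshold $\nu$. Parts 2 and 3 hold, for example, when $(r,c)$ is uniform on a box whose interior meets the hyperplane $v=\nu c$.

**Definition 2.** The population is *balanced* if $\mathbb E[w\,\mathbf 1\{s>0\}]=0$, that is, if the projects above the threshold have the same mean return in every state.

## 3. Asymptotics of the efficient frontier

### 3.1. Two regimes

In a balanced population, selecting all projects with positive surplus gives a portfolio whose returns differ across states only through sampling noise of order $\sqrt m$. This noise can be hedged by exchanging projects near the threshold, at a cost in expected return that is asymptotically quadratic.

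To express this cost, define the positive definite operator
$$Q=\int_Vaa^T f(0,a)\,da,$$
and let $W$ be a centred Gaussian vector in $V$ with the covariance of $a\mathbf 1\{s>0\}$. For $y\in H$, put $\hat y=(y,0)$ and
$$C(y)=\tfrac12(\hat y-W)^TQ^{-1}(\hat y-W),\qquad h(y)=Q^{-1}(\hat y-W).$$
Here $C(y)$ is the expected return given up to obtain the deviation $\sqrt m\,y$, and $h(y)$ is the associated vector of shadow prices.

A deviation is worth choosing if no dominating deviation is cheaper. Accordingly, let $D^d(y)=\{y'\in H\mid y'\succeq^dy\}$ and
$$Y^d=\operatorname{cl}\{y\in H\mid y\text{ minimizes }C\text{ on }D^d(y)\},\qquad\Theta^d=h(Y^d).$$
These sets are compact, since $C\le C(0)$ on $Y^d$ by (D3). Write
$$\operatorname{wid}(\Theta,a)=\max_{h\in\Theta}h\cdot a-\min_{h\in\Theta}h\cdot a,\qquad y(\lambda)=m^{-1/2}\sum_j\lambda_jw_j.$$

**Theorem 1.** *Under Assumption 1, fix $n$, $p$ and $d\ge2$, and let $m\to\infty$.*

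*(i) If the population is balanced, then $\{y(\lambda)\mid\lambda\in\Lambda_E^d\}$ converges in distribution to $Y^d$ in the Hausdorff metric, and*
$$\frac{B_m^d}{\sqrt m}\ \Longrightarrow\ L^d:=\int_V\operatorname{wid}(\Theta^d,a)\,f(0,a)\,da .$$
*Moreover, $0<L^d<\infty$ almost surely.*

*(ii) If the population is not balanced, there is $\gamma>0$ such that $\mathbb P(B^d_m\ge\gamma m)\to1$.*

The proof of (i) shows that each efficient portfolio follows the rule "select $j$ if $\sqrt m\,s_j+h\cdot a_j>0$" for some $h$ near $\Theta^d$, apart from projects for which this expression is close to zero. The borderline projects are essentially those for which the expression changes sign on $\Theta^d$.

### 3.2. SSD and TSD frontiers for exchangeable states

Call the states *exchangeable* if they are equally likely and permuting them leaves the law of $(r,c)$ unchanged. The population is then balanced, since $0$ is the only permutation-invariant vector in $H$.

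Let $\tilde w$ be the deviation of a project on the threshold, that is, the $H$-component of a vector with density proportional to $f(0,\cdot)$. Take $\tilde w$ independent of $W$, and let $\tilde{\mathbb E}$ denote expectation over $\tilde w$ alone. Put
$$\tau^2=\frac{\tilde{\mathbb E}|\tilde w|^2}{n-1},\qquad\sigma^2=\frac{\mathbb E[|w|^2\mathbf 1\{s>0\}]}{n-1},\qquad S_k=\tilde w_1+\dots+\tilde w_k.$$

By symmetry, the $H$-component of $W$ can be written as $Z=\sigma(g-\bar ge)$, where $g_1,\dots,g_n$ are independent standard normal variables with average $\bar g$. Label the states so that $g_1<\dots<g_n$, and let $\Delta_k=g_{k+1}-g_k$. For $\theta\in\mathbb R^{n-1}$, define $y^\theta\in H$ by
$$y^\theta_{k+1}-y^\theta_k=(1-\theta_k)\,\sigma\Delta_k,\qquad k=1,\dots,n-1.$$
Thus $\theta_k$ is the share of the $k$th gap between state returns that is hedged away. SSD allows any shares. TSD requires gaps between worse states to be hedged at least as fully as gaps between better ones.

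**Theorem 2.** *Under Assumption 1 with exchangeable states, almost surely*
$$Y^2=\{y^\theta\mid\theta\in[0,1]^{n-1}\},\qquad Y^3=\{y^\theta\mid1\ge\theta_1\ge\dots\ge\theta_{n-1}\ge0\},$$
*and*
$$L^2=\frac\sigma{\tau^2}\sum_{k=1}^{n-1}\Delta_k\,\tilde{\mathbb E}|S_k|,\qquad
L^3=\frac\sigma{\tau^2}\,\tilde{\mathbb E}\Big[\max_{0\le l<n}\sum_{k\le l}\Delta_kS_k-\min_{0\le l<n}\sum_{k\le l}\Delta_kS_k\Big].$$
*For every $d\ge2$, we have $\tau^{-2}\,\tilde{\mathbb E}|Z\cdot\tilde w|\le L^d\le L^2$.*

The TSD frontier therefore has $1/(n-1)!$ of the volume of the SSD frontier. The total density of projects at the threshold does not appear in the formulas. A higher density makes hedging cheaper and narrows the range of shadow prices, but it also puts proportionally more projects into that range.

Efficient binary portfolios need not be optimal for any utility function. Removing those that are not has no effect at this scale. Let $U^2$ denote the increasing concave utility functions, and $U^3$ those among them with a convex derivative.

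**Corollary 1.** *In the setting of Theorem 2, let $d\in\{2,3\}$. The limits in Theorem 1(i) are unchanged if $\Lambda_E^d$ is replaced by those of its portfolios that maximize expected utility for some $u\in U^d$.*

## 4. Borderline projects under Gaussian returns

Suppose $r=\xi e+\zeta$, where $\zeta\sim N(0,\varsigma^2I_n)$ with $\varsigma>0$ is independent of $(\xi,c)$. Let $(\xi,c)$ have a bounded, compactly supported density that is bounded away from zero on some open set. Let $0<\beta<\mathbb E[c\mathbf 1\{v>0\}]$. Then Assumption 1 holds. Write $\alpha=\mathbb P(s>0)$ for the share of projects above the threshold.

**Corollary 2.** *(i) With equal state probabilities,*
$$\frac{B^2_m}{\sqrt{\alpha m}}\ \Longrightarrow\ X_n:=\sqrt{\frac2\pi}\ \sum_{k=1}^{n-1}\Delta_k\sqrt{\frac{k(n-k)}n}.$$
*For each $d\ge2$, the limit law of $B_m^d/\sqrt{\alpha m}$ depends only on $n$ and $d$, and the limit variable lies between $\sqrt{2/\pi}\,|g-\bar ge|$ and $X_n$.*

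*(ii) With any fixed unequal state probabilities, $B^d_m$ is of order $m$ with probability tending to one.*

*Proof.* (i) Here $w$ is independent of $(v,c)$. Hence $\tilde w$ is isotropic Gaussian on $H$, with $\tau=\varsigma$ and $\sigma=\varsigma\sqrt\alpha$, and $S_k$ has variance $\varsigma^2k(n-k)/n$. Theorem 2 gives the formula and the bounds. The set $Y^d/\sigma$ depends only on $g$ and $d$, so formula (A.7) of the appendix gives the statement about the limit law.

(ii) Since $\mathbb E[\zeta\mid p\cdot\zeta]=p\,(p\cdot\zeta)/|p|^2$, we have
$$\mathbb E[w\mathbf 1\{s>0\}]=\big(p/|p|^2-e\big)\,\mathbb E\big[(p\cdot\zeta)\mathbf 1\{p\cdot\zeta>\nu c-\xi\}\big].$$
The last expectation is positive. The vector in front vanishes only for uniform $p$, so Theorem 1(ii) applies. ∎

With equal probabilities, the limit depends neither on the noise level nor on the distribution of costs and project quality. For $n=8$, the tabulated means of normal order statistics give $\mathbb EX_8\approx2.64$, while the lower bound has mean about $2.04$. With eight states, no order of dominance can thus reduce the mean of the limit law by more than 23%, although the TSD frontier has only $1/5040$ of the volume of the SSD frontier.

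The dependence on $n$ is also explicit. The sum in $X_n$ equals $\int\sqrt{N_t(n-N_t)/n}\,dt$, where $N_t=\#\{i\mid g_i\le t\}$ is binomial with success probability $\Phi(t)$, the standard normal distribution function. By Jensen's inequality, the mean of the integrand is at most $\sqrt{(n-1)\Phi(t)(1-\Phi(t))}$. Dominated convergence then gives
$$\lim_{n\to\infty}\frac{\mathbb EX_n}{\sqrt n}=\sqrt{\frac2\pi}\int\sqrt{\Phi(t)(1-\Phi(t))}\,dt\approx1.29 .$$

The efficient portfolios of Liesiö et al. (2023) contain between 19 and 36 projects. For these sizes, $2.64\sqrt{\alpha m}$ lies between about 11 and 16, against the 17 borderline projects they report. This comparison is only illustrative: $m=50$ is small, and we do not claim that their data follow this model.

## 5. Implications and conclusions

In a large balanced population, all risk-averse decision makers agree on all but order $\sqrt m$ of the project decisions. In an unbalanced one, they disagree on a positive share. Imbalance can arise without any common risk factor. Under unequal probabilities, selection favours projects that do well in the likely states, and this alone creates portfolio risk of order $m$.

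In the Gaussian model with equal probabilities, moving from SSD to TSD shrinks the frontier sharply but resolves a much smaller share of the project decisions. This supports eliciting preference statements instead of relying on higher orders of dominance.

Our theorems keep $n$ and the population fixed as $m$ grows. It remains open how fast $n$ may grow with $m$ before the order $\sqrt{mn}$ suggested by Section 4 fails.

## Appendix A. Proofs

### A.1. The linear relaxation

Let $\lambda_j^0=\mathbf 1\{s_j>0\}$, and put
$$M_m=\sum_j\lambda^0_js_j+\nu\beta m,\qquad W_m=m^{-1/2}\Big(\sum_j\lambda_j^0a_j-(0,\beta m)\Big).$$
For $\lambda\in[0,1]^m$, define
$$\ell(\lambda)=\sum_j|s_j||\lambda_j-\lambda^0_j|,\qquad b(\lambda)=\beta m-\sum_j\lambda_jc_j,\qquad T(\lambda)=\ell(\lambda)+\nu b(\lambda),$$
and $z(\lambda)=m^{-1/2}\sum_j(\lambda_j-\lambda_j^0)a_j$. Then
$$r^\lambda=(M_m-T(\lambda))e+\sqrt m\,y(\lambda),\qquad z(\lambda)=\big(y(\lambda),-b(\lambda)/\sqrt m\big)-W_m.\tag{A.1}$$

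For $h\in V$, let $\rho_j(h)=s_j+h\cdot a_j/\sqrt m$ and $\lambda_j^h=\mathbf 1\{\rho_j(h)>0\}$. Put
$$J_m(h)=\sum_j(\lambda_j^h-\lambda^0_j)\rho_j(h),\qquad\Gamma_h(\lambda)=\sum_j|\rho_j(h)||\lambda_j-\lambda_j^h|.$$
Expanding the sums gives
$$\ell(\lambda)=h\cdot z(\lambda)-J_m(h)+\Gamma_h(\lambda).\tag{A.2}$$
In particular, $J_m(h)=\max_\lambda\{h\cdot z(\lambda)-\ell(\lambda)\}$ is convex.

For a finite set $A\subset V$ and $\omega\in\mathbb R$, let $N_m(A,\omega)$ count the projects satisfying
$$-\max_{h\in A}h\cdot a_j-\omega(1+|a_j|)<\sqrt m\,s_j<-\min_{h\in A}h\cdot a_j+\omega(1+|a_j|).$$

**Lemma 1.** *In probability, $J_m(h)\to\frac12h^TQh$ and*
$$N_m(A,\omega)/\sqrt m\to\int\big(\operatorname{wid}(A,a)+2\omega(1+|a|)\big)_+f(0,a)\,da.$$

*Proof.* Put $u_j=h\cdot a_j/\sqrt m$. The $j$th term of $J_m(h)$ equals $|s_j+u_j|$ if $s_j$ lies between $0$ and $-u_j$, and is zero otherwise. By dominated convergence, $m$ times its mean tends to $\frac12\int(h\cdot a)^2f(0,a)\,da$. Its second moment is $O(m^{-3/2})$, so the variance of $J_m(h)$ tends to zero.

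The count $N_m$ is binomial. By dominated convergence, its mean divided by $\sqrt m$ tends to the stated integral. Its variance is $O(\sqrt m)$. ∎

### A.2. Rounding

Put $\varepsilon_m=m^{-2/3}$. The next lemma is a version of the Dyer–Frieze argument that holds simultaneously for all relevant prices.

**Lemma 2.** *There is a deterministic sequence $\delta_m=o(\varepsilon_m)$ such that the following holds with probability tending to one. For all $h,t\in V$ of norm at most $(\ln m)^{3/2}$, some $\lambda\in\{0,1\}^m$ satisfies*
$$\Big|\sum_j(\lambda_j-\lambda^h_j)a_j-t\Big|\le\delta_m,\qquad\Gamma_h(\lambda)\le\delta_m .$$

*Proof.* Let $G=\lceil\ln^2m\rceil$, $R=10n+5$, $k=3n$ and $\delta=m^{-3/4}$. Form $G$ disjoint groups of projects. Each group consists of $R$ batches, and each batch of $2k$ cells of $N=\lfloor m/(2kRG)\rfloor$ projects. For large $m$ we have $N\delta\ge m^{1/5}$. Choose a ball $\Omega$ about $a_0$ such that $f$ is bounded away from zero for $a\in\Omega$ and small $|s|$.

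Fix $h$ and $t$. Call a tuple, with one project from each cell of a given batch, *good* if the following conditions hold:

- all its vectors $a_j$ lie in $\Omega$;
- $\rho_j(h)\in(-2\delta,-\delta)$ for its first $k$ members, and $\rho_j(h)\in(\delta,2\delta)$ for the others;
- the sum of the first $k$ vectors minus the sum of the others is within $1/m$ of $t/G$.

On the event that $\rho_j(h)$ lies in its prescribed interval, $a_j$ has a subprobability density on $\Omega$ that lies between two positive multiples of $\delta$. The convolution of $k$ indicators of $\Omega$ and $k$ indicators of $-\Omega$ is continuous and positive at $0$, and $t/G\to0$. Hence the number $X$ of good tuples satisfies, for a constant $\gamma_0>0$,
$$\mathbb EX\ge\gamma_0(N\delta)^{2k}m^{-n}\ge\gamma_0m^{n/5}.$$

Disjoint tuples are independent. There are $O(N^{4k-l})$ pairs of tuples sharing exactly $l$ members, where $1\le l<2k$. Such a pair is good with probability $O(\delta^{4k-l}m^{-2n})$, as one sees by first integrating over one unshared member of each tuple. Chebyshev's inequality gives
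$$\mathbb P(X=0)\le1/\mathbb EX+O(1/(N\delta))=O(m^{-1/5}).$$
By independence of its batches, a group has no good tuple with probability $O(m^{-2n-1})$.

Take $1/m$-nets for $h/\sqrt m$ and for $t/G$. They contain $O(m^{2n})$ pairs. By a union bound, with probability tending to one, every group has a good tuple for every such pair.

Given arbitrary $h$ and $t$, use a nearest pair. On $\Omega$ this changes $\rho_j$ by $O(1/m)=o(\delta)$, so the signs within good tuples are preserved. Starting from $\lambda^h$, reverse the decisions on one good tuple in each group. The error in the sum is at most $2G/m$, and $\Gamma_h\le6kG\delta$. Both are $o(\varepsilon_m)$. ∎

### A.3. Proof of Theorem 1(i)

**Step 1: coupling.** In a balanced population, $W_m\Rightarrow W$ by the central limit theorem. Apply Skorokhod's representation theorem to the countably many statistics listed below, and draw each instance conditionally on them. We may then assume that, almost surely:

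- $W_m\to W$;
- the limits in Lemma 1 hold for all $h$, $A$ and $\omega$ with rational coordinates in a fixed basis;
- for large $m$, the conclusion of Lemma 2 holds and $\max_j|a_j|=O(\ln m)$.

Since there is a density, any $n+1$ of the vectors $(s_j,a_j)$ are almost surely linearly independent. Thus at most $n$ of the numbers $\rho_j(h)$ vanish, for any $h$. The rest of the argument is deterministic.

Finite convex functions that converge on a dense set converge uniformly on compact sets (Rockafellar, 1970, Theorem 10.8). This applies to $J_m$. Let $C_m(y)$ be the maximum of the concave function
$$h\mapsto h\cdot(\hat y-W_m)-J_m(h),$$
and let $h_m(y)$ be a maximizer. The limit of this function is strictly concave and quadratic. Hence, for $y$ in any bounded set, maximizers exist for large $m$, and $h_m(y)\to h(y)$ and $C_m(y)\to C(y)$ uniformly.

For $y=y(\lambda)$ and $h=h_m(y)$ with cost coordinate $h_c$, equations (A.1) and (A.2) give
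$$T(\lambda)=C_m(y)+\Gamma_h(\lambda)+(\nu-h_c/\sqrt m)\,b(\lambda).\tag{A.3}$$

**Step 2: every bounded deviation is nearly attainable.** Let $y$ lie in a fixed bounded set, and put $h=h_m(y)$. By linear programming duality, some $\bar\lambda\in[0,1]^m$ has $z(\bar\lambda)=\hat y-W_m$ and $\Gamma_h(\bar\lambda)=0$. It differs from $\lambda^h$ in at most $n$ coordinates. Therefore
$$t=\sum_j(\bar\lambda_j-\lambda_j^h)a_j-(0,\varepsilon_m)$$
has norm $O(\ln m)$.

Lemma 2 yields a binary $\lambda'$ with
$$b(\lambda')=\varepsilon_m+o(\varepsilon_m)>0,\qquad\sqrt m\,y(\lambda')=\sqrt m\,y+o(\varepsilon_m),\qquad\Gamma_h(\lambda')=o(\varepsilon_m).$$
So $\lambda'$ is feasible. By (A.2), $\ell(\lambda')=C_m(y)+o(\varepsilon_m)$. Hence, uniformly in $y$,
$$r^{\lambda'}=\big(M_m-C_m(y)-\nu\varepsilon_m\big)e+\sqrt m\,y+o(\varepsilon_m).\tag{A.4}$$

**Step 3: efficient portfolios lie near $Y^d$.** Let $\lambda$ be efficient, and let $y'\in D^d(y(\lambda))$ lie in a fixed bounded set. For large $m$,
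$$T(\lambda)\le C_m(y')+2\nu\varepsilon_m.\tag{A.5}$$
Otherwise, the portfolio given by (A.4) for $y'$ would dominate $\lambda$ by (D1). It would also have a larger mean, so the dominance would be strict by (D2).

We use (A.5) three times. First, take $y'=0$, which (D3) permits. Then $T(\lambda)$, $\ell(\lambda)$ and $b(\lambda)$ are bounded uniformly over efficient portfolios. By (A.2),
$$|z(\lambda)|\le\ell(\lambda)+\max_{|h|\le1}J_m(h),$$
so $y(\lambda)$ is uniformly bounded too.

Second, take $y'=y(\lambda)$. Together with (A.3), this gives
$$C_m(y(\lambda))\le T(\lambda)\le C_m(y(\lambda))+2\nu\varepsilon_m,\qquad\Gamma_{h_m(y(\lambda))}(\lambda)\le2\nu\varepsilon_m.\tag{A.6}$$

Third, let $y^*$ minimize $C$ on the closed convex set $D^d(y(\lambda))$. It is bounded because $C(y^*)\le C(0)$. It belongs to $Y^d$ because $D^d(y^*)\subseteq D^d(y(\lambda))$. Taking $y'=y^*$ and using (A.6) gives $C(y(\lambda))\le C(y^*)+o(1)$. Strong convexity now implies $|y(\lambda)-y^*|\to0$, uniformly over efficient portfolios.

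**Step 4: all of $Y^d$ is approached.** Let $y$ minimize $C$ on $D^d(y)$, and take $\lambda'$ from (A.4). Choose an efficient $\lambda$ that weakly dominates $\lambda'$. Let $y''$ be a limit point of $y(\lambda)$ as $m\to\infty$.

Subtracting $M_me$ from both return vectors and dividing by $\sqrt m$ gives $y''\succeq^dy$, by closedness of $\succeq^d$. By (D2), $T(\lambda)\le T(\lambda')$, so (A.6) gives $C(y'')\le C(y)$. The minimizer on $D^d(y)$ is unique, and therefore $y''=y$. Since $Y^d$ is compact, Steps 3 and 4 prove Hausdorff convergence.

**Step 5: counting.** The price sets $\Theta_m=\{h_m(y(\lambda))\mid\lambda\in\Lambda^d_E\}$ consequently converge to $\Theta^d$. By (A.6), an efficient portfolio with price $h$ agrees with $\lambda^h$ on every project for which
$$|\sqrt m\,s_j+h\cdot a_j|>2\nu m^{-1/6}.$$

Fix a rational $\omega>0$ and a finite rational set $A$ within Hausdorff distance $\omega/4$ of $\Theta^d$. For large $m$, the set $A$ is within $\omega/2$ of $\Theta_m$, and $2\nu m^{-1/6}<\omega$.

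If project $j$ is counted by $N_m(A,-\omega)$, then $\sqrt m\,s_j+h\cdot a_j$ exceeds $\omega$ for some $h\in\Theta_m$ and is below $-\omega$ for another. It is therefore borderline. If it is not counted by $N_m(A,\omega)$, this expression is either at least $\omega$ throughout $\Theta_m$ or at most $-\omega$ throughout $\Theta_m$. It is then not borderline. Thus
$$N_m(A,-\omega)\le B^d_m\le N_m(A,\omega).$$
Applying Lemma 1 and letting $\omega\downarrow0$ gives $B^d_m/\sqrt m\to L^d$.

**Step 6: the limit is positive and finite.** Finiteness follows from compactness of $\Theta^d$. If $y'\in D^d(0)$, then $F^d_{y'}(0)=0$, which forces $y'\ge0$ and hence $y'=0$. So $0\in Y^d$.

The minimizer of $C$ on $H$ also belongs to $Y^d$. It is a surjective linear function of $W$, which is nondegenerate by Assumption 1(3), so it is almost surely nonzero. Hence $\Theta^d$ contains two distinct points, and $\operatorname{wid}(\Theta^d,a)>0$ for almost every $a$. ∎

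### A.4. Proof of Theorem 1(ii)

We construct two efficient portfolios that are far apart. The vector $x^0=\mathbb E[r\mathbf 1\{s>0\}]$ is not a multiple of $e$. By the Cauchy–Schwarz inequality, two portfolios that differ in $k$ projects have return vectors within distance $(k\sum_j|r_j|^2)^{1/2}$.

Let $\lambda^N$ be an efficient portfolio with maximal expected return. For small $\eta>0$, the rule $s_j>\eta$ is feasible with probability tending to one. Its value of $T/m$ has a limit that vanishes as $\eta\downarrow0$. Thus $\ell(\lambda^N)\le T(\lambda^N)=o(m)$ in probability.

For each $t>0$, the portfolios $\lambda^N$ and $\lambda^0$ differ in at most $\ell(\lambda^N)/t+\#\{j\mid|s_j|\le t\}$ projects. Letting $t\downarrow0$ shows that this difference is $o(m)$. Hence $r^{\lambda^N}/m\to x^0$ in probability.

Next let $U(x)=-\sum_ip_ie^{-x_i}$, and let $\lambda^U$ maximize $U(r^\lambda/m)$ over $\Lambda$. It is efficient, because
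$$\int F_x^d(t)e^{-t/m}\,dt=-m^d\,U(x/m).$$
The gradient $q=\nabla U(x^0)$ is not proportional to $p$. We can therefore choose $y\in H$ and $\omega>0$ with $q\cdot(y-\nu\omega e)>0$.

Put $h=Q^{-1}(y,-\omega)$ and consider the rule $s+\eta h\cdot a>0$. By dominated convergence, replacing the rule $s>0$ by this one changes the expected contribution of $a$ by $\eta Qh+o(\eta)$, and that of $s$ by $O(\eta^2)$. Its expected cost is thus $\beta-\eta\omega+o(\eta)$, and its expected return vector is $x^0+\eta(y-\nu\omega e)+o(\eta)$.

Fix a small $\eta>0$. By the law of large numbers, with probability tending to one, this rule is feasible and its utility exceeds $U(x^0)$ by a positive constant. So $r^{\lambda^U}/m$ is bounded away from $x^0$. It follows that $\lambda^N$ and $\lambda^U$ differ in at least $\gamma m$ projects for some $\gamma>0$, and all these projects are borderline. ∎

### A.5. Proof of Theorem 2

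Permutation symmetry makes $Q$ block diagonal on $H\times\mathbb R$. It acts on $H$ as multiplication by $\kappa=\tau^2\int f(0,a)\,da$. Therefore $C(y)=|y-Z|^2/(2\kappa)$ up to a constant, and $h(y)$ has $H$-component $(y-Z)/\kappa$ and a constant cost coordinate. Hence
$$L^d=\tau^{-2}\,\tilde{\mathbb E}\operatorname{wid}(Y^d,\tilde w).\tag{A.7}$$

*The stated points belong to the frontiers.* Since $Y^d$ is closed, it suffices to consider $\theta\in[0,1)^{n-1}$. Then $y=y^\theta$ has strictly increasing coordinates. Define $\psi'$ by linear interpolation of the values
$$\psi'(y_i)=n(y_i-Z_i)/\kappa,$$
extended linearly to the left and as a constant to the right. Its successive slopes are $-(n/\kappa)\,\theta_k/(1-\theta_k)\le0$. Thus its antiderivative $\psi$ is concave, and $y$ is the unique maximizer on $H$ of
$$y'\mapsto-C(y')+\frac1n\sum_i\psi(y'_i).\tag{A.8}$$

If $y'\in D^2(y)$, then $\sum_i\psi(y'_i)\ge\sum_i\psi(y_i)$, and therefore $C(y')\ge C(y)$. If $\theta$ is non-increasing, then $\psi$ is an affine function minus a non-negative combination of the functions $(y_k-\cdot)_+^2$. The same conclusion then holds on $D^3(y)$.

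*No other point belongs to $Y^2$.* Suppose $y$ minimizes $C$ on $D^2(y)$. This convex set contains all permutations of $y$. The first-order condition, applied to the transposition of $k$ and $k+1$, shows that the $k$th increments of $y$ and $Z-y$ do not have opposite signs. Their sum is $\sigma\Delta_k>0$, so $y=y^\theta$ with $\theta\in[0,1]^{n-1}$. This is the comonotonicity familiar from optimal risk sharing (Landsberger & Meilijson, 1994).

*No other point belongs to $Y^3$.* A minimizer $y$ on $D^3(y)$ also minimizes on $D^2(y)$, so $y=y^\theta$ with $\theta\in[0,1]^{n-1}$. Suppose $\theta_k<\theta_{k+1}$. Then $y_k<y_{k+1}\le y_{k+2}$.

We apply a mean- and variance-preserving transformation in the sense of Menezes, Geiss, and Tressler (1980). For small $\eta>0$, replace these three coordinates by the roots $t_1<t_2<t_3$ of
$$(t-y_k)(t-y_{k+1})(t-y_{k+2})=\eta.$$
Their sum and their sum of squares do not depend on $\eta$, and
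$$\frac{dt_i}{d\eta}=\prod_{l\ne i}(t_i-t_l)^{-1}.$$
For every $x$, the derivative of $-\frac12\sum_i(x-t_i)_+^2$ in $\eta$ is therefore a second divided difference of the convex function $(x-\cdot)_+$, and so is non-negative. The new vector thus lies in $D^3(y)$.

The derivative of its inner product with $Z$ is
$$\frac1{t_3-t_1}\Big(\frac{\sigma\Delta_{k+1}}{t_3-t_2}-\frac{\sigma\Delta_k}{t_2-t_1}\Big).$$
As $\eta\downarrow0$, the bracket tends to $(1-\theta_{k+1})^{-1}-(1-\theta_k)^{-1}\in(0,\infty]$. The inner product thus increases while the norm stays fixed. So $C$ decreases, which is a contradiction.

*Widths.* Relabelling the states does not change the law of $\tilde w$. Summation by parts gives
$$(y^\theta-Z)\cdot\tilde w=\sigma\sum_k\theta_k\Delta_kS_k.$$
Take the range of this expression over the cube, and over the simplex, whose vertices have the form $(1,\dots,1,0,\dots,0)$. Substituting in (A.7) gives the formulas for $L^2$ and $L^3$.

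Finally, $D^2(y)\subseteq D^d(y)$ implies $Y^d\subseteq Y^2$. For $t\in(0,1]$, the point $tZ$ minimizes $|y-Z|^2+(1/t-1)|y|^2$. By (D2), each $y'\in D^d(tZ)$ has $|y'|\le|tZ|$, and hence $|y'-Z|\ge|tZ-Z|$. So $Y^d$ contains the segment from $0$ to $Z$. Both bounds on $L^d$ now follow from (A.7). ∎

### A.6. Proof of Corollary 1

Work in the coupling of Section A.3. Take $y=y^\theta\in Y^d$ with all $\theta_k<1$, and let $\psi$ be as above. Since $\psi'$ is bounded below, the function
$$u_m(t)=t+\psi\big((t-M_m)/\sqrt m\big)$$
belongs to $U^d$ for large $m$. It has an efficient maximizer $\lambda$.

By (A.1) and (A.6), the expected utility of $\lambda$ is $M_m$ plus the value of (A.8) at $y(\lambda)$, up to $o(1)$. The portfolio in (A.4) attains $M_m$ plus the value of (A.8) at $y$, again up to $o(1)$. As $y$ is the unique maximizer of (A.8) and $y(\lambda)$ is bounded, $y(\lambda)\to y$.

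Such points $y$ are dense in $Y^d$. The smaller family of portfolios therefore has the same Hausdorff limit, and Step 5 applies to it unchanged. ∎
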